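# Lower Bounds for Learning Weak Nash Equilibria of Smooth General-Sum Markov Games from Batch Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether smoothness makes it cheaper to learn a stationary equilibrium of a discounted general-sum Markov Game (MG). The target is the weak $\epsilon$-Nash equilibrium of Pérolat et al., which averages the gains from deviating over the states. For every discount factor, we construct a deterministic two-player turn-based game on finitely many copies of the four-dimensional torus. It has linear dynamics, $C^\infty$ rewards and a bounded concentrability coefficient. For a small constant $\epsilon_0$, it has no measurable stationary weak $\epsilon_0$-Nash equilibrium. Its discretizations do have exact equilibria. However, learning a weak $\epsilon_0$-Nash equilibrium of a discretization takes a number of samples linear in the number of states, even when everything except the rounding of the transitions is known. With Lipschitz zero-sum rewards and the same dynamics, the error vanishes with the mesh size and no sample is needed. Finally, for games driven by the tripling map of the circle, with a small discount factor, the optimal worst-case error on $q=3^m$ cells is of order $1/\log q$ for all sample sizes up to a constant times $q/\log q$.

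## 1 Introduction

In the batch scenario of multi-agent reinforcement learning, players must be given strategies on the basis of a fixed record of transitions. When the state space is large, most states are absent from the record, and the learner has to generalize. Pérolat et al. (2017) proposed a way to do so in general-sum MGs. They relax the equilibrium condition so that it only has to hold on average over the states. They then bound the averaged error by two Bellman residuals, which they minimize over neural networks. The method is at its best when the dynamics is deterministic, since the residuals can then be estimated without bias.

This guarantee is useful only if a function class of moderate size contains a pair with small residuals. In a Markov Decision Process (MDP), smoothness of the rewards and dynamics provides such a class, because the optimal value is continuous and can be approximated on a coarse grid. One might hope that the same holds for weak equilibria, where a small set of states may be sacrificed. We show that it does not, whatever the function class or the algorithm.

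Later guarantees for batch learning in MGs also assume that a suitable class is given (Zhang et al., 2023). The lower bounds of Foster et al. (2022) for MDPs rely on stochastic transitions. The hardness results of Daskalakis et al. (2023) and Jin et al. (2023) for turn-based games concern computation rather than data. On the positive side, finite models give approximate equilibria of general-sum games whose kernel is setwise continuous, and weak continuity is enough for zero-sum games and teams (Saldi et al., 2024). Continuous deterministic dynamics is in general only weakly continuous.

The closest results are two non-existence theorems. Levy (2013) gave a deterministic game of perfect information with no measurable stationary $\epsilon$-equilibrium. There the condition is imposed state by state, not on average. Simon and Tomkowicz (2018) ruled out averaged $\epsilon$-equilibria in a three-player Bayesian game on a Cantor set. Their game forces a bit at each point to be the parity of a label and of the bits at two descendants. We borrow this parity rule, together with their idea of discouraging randomization by giving different payoffs to points with the same descendants. Their analysis uses the independence of the two descendants. Two measure-preserving Lipschitz maps of a torus are never independent, since their joint image is a null set. A smooth game therefore needs a different argument.

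Our main contribution is a sample complexity lower bound that is linear in the number of states, and hence tight. It holds for stationary strategies at a small constant accuracy, in discretizations of one smooth four-dimensional game. To our knowledge, it is the first bound of this kind for smooth deterministic games. The proof replaces independence by a spectral gap for conformal integer matrices. It also extends Levy's non-existence phenomenon to equilibria that only hold on average. As a second contribution, we determine the optimal rate, which is logarithmic, for games with a small discount factor driven by the tripling map of the circle.

We first recall weak equilibria and define smooth games. We then state the obstruction to residual minimization and its consequences for the batch scenario. Last, we describe the game. The proofs are in the appendices.

## 2 Background

We consider deterministic two-player turn-based MGs with discount factor $\gamma\in(0,1)$. Each state $s\in S$ has an owner, who chooses an action $a$ from a finite set. Player $i$ then receives $r^i(s,a)\in[-1,1]$, and the game moves to $\tau(s,a)$. A joint strategy $\pi$ gives a distribution $\pi(\cdot|s)$ at every state and induces a kernel $\mathcal P_\pi$. All strategies in this paper are stationary and Borel measurable, and they may be randomized. The measure $\mu$ is the uniform distribution on $S$.

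**Values and Bellman operators:** For a bounded Borel function $v$, let
$$\mathcal T^i_\pi v(s)=\sum_a\pi(a|s)\big[r^i(s,a)+\gamma v(\tau(s,a))\big].$$
The operator $\mathcal T^{*i}_\pi$ replaces the average by a maximum at the states owned by $i$. The fixed points of these operators are the value $v^i_\pi$ and the best response value $v^{*i}_\pi$.

**Definition 1** (Pérolat et al., 2017)**.** *A strategy $\pi$ is a weak $\epsilon$-Nash equilibrium if*
$$\mathrm{Gap}(\pi):=\tfrac12\sum_{i=1}^2\|v^{*i}_\pi-v^i_\pi\|_{\mu,1}\le\epsilon .$$

The original definition allows any $\mathcal L_p$-norm. The case $p=1$ is the least demanding, so our lower bounds on the gap hold for every $p\ge1$.

**The residual bound:** For $\mathbf v=(v^1,v^2)$, the loss of Pérolat et al. is
$$f(\pi,\mathbf v)=\tfrac12\sum_{i=1}^2\Big(\|\mathcal T^{*i}_\pi v^i-v^i\|_{\mu,1}+\|\mathcal T^i_\pi v^i-v^i\|_{\mu,1}\Big).$$
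Let $\pi'$ be the joint strategy in which player $i$ switches to a best response. The identity $v^i_\pi-v=(\mathcal I-\gamma\mathcal P_\pi)^{-1}(\mathcal T^i_\pi v-v)$, applied to $\pi$ and to $\pi'$, gives
$$v^{*i}_\pi-v^i_\pi\le(\mathcal I-\gamma\mathcal P_{\pi'})^{-1}|\mathcal T^{*i}_\pi v^i-v^i|+(\mathcal I-\gamma\mathcal P_\pi)^{-1}|\mathcal T^i_\pi v^i-v^i|.\tag{1}$$
The concentrability coefficient $C_\infty$ is the least constant such that $(1-\gamma)\sum_t\gamma^t\mu\mathcal P_\pi^t\le C_\infty\mu$ for all $\pi$. Integrating (1) gives the $\mathcal L_1$ form of their theorem, on finite and Borel state spaces alike:
$$\mathrm{Gap}(\pi)\le\frac{C_\infty}{1-\gamma}\,f(\pi,\mathbf v).\tag{2}$$

## 3 Smooth Games and Their Discretizations

Write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A nonsingular integer matrix acts on $\mathbb T^d$ and preserves Lebesgue measure.

**Definition 2.** *A smooth game of dimension $d$ has state space $\mathbb T^d\times U$, where $U$ is a finite set of nodes. The owner and the actions depend only on the node. Each action at a node $u$ sends $(x,u)$ to $(Mx,u')$, where the nonsingular integer matrix $M$ and the node $u'$ depend only on $u$ and the action. The rewards are $C^\infty$ in $x$.*

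To obtain a finite game, we cut the torus into $q^d$ half-open cubic cells of side $1/q$ and follow one point from each cell.

**Definition 3.** *Let $G$ be a smooth game, and let $\omega$ select a point $\omega_I$ in each cell $I$. The discretization $G_{q,\omega}$ has states $(I,u)$. An action with matrix $M$ leads to the cell containing $M\omega_I$, and to the same node as in $G$. The rewards are those of $G$ at the lower corner of $I$. In a random discretization, the points $\omega_I$ are independent and uniform in their cells.*

Each discretization is a finite deterministic MG, so it has an exact stationary Nash equilibrium (Fink, 1964). For a given $q$, all discretizations have the same states and rewards. Their transitions differ by a distance $O(1/q)$.

## 4 Bellman Residual Minimization in Smooth MGs

Our first theorem shows that no strategy withstands these small differences.

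**Theorem 1.** *There are absolute constants $\kappa,c_0,C,q_0>0$ with the following property. For every $\gamma\in(0,1)$, there is a smooth game $G$ of dimension $4$ with discount factor $\gamma$ such that, with $\epsilon_0=\kappa\gamma^2$:*

1. *In $G$ and in all its discretizations, $C_\infty\le C$ and all values lie in $[-2,2]$.*
2. *$G$ has no weak $\epsilon_0$-Nash equilibrium. Consequently, $f(\pi,\mathbf v)\ge(1-\gamma)\epsilon_0/C$ for every strategy $\pi$ and all bounded Borel $\mathbf v$.*
3. *For $q\ge q_0$, any fixed strategy on the grid is a weak $\epsilon_0$-Nash equilibrium of a random discretization with probability at most $e^{-c_0q^4}$.*

*Proof.* See Appendix B. ∎

By the first statement, neither poor coverage nor large values cause the difficulty. By the second, the loss stays above a positive constant for neural networks of every width and depth. The third is the finite form of the obstruction and is the source of our sample complexity bound. The constants have not been optimized. In particular, $\kappa$ is extremely small and $C$ is extremely large, so the results are asymptotic in $q$.

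## 5 The Batch Scenario

We now consider a learner who knows $G$ and $q$ but not $\omega$. The learner makes $n$ queries. Each query names a state and an action and returns the next state. Queries may be random and adaptive, and computation is unrestricted. A batch whose state-action pairs are drawn from any distribution independent of $\omega$ is a special case.

**General-Sum Rewards:** The discretizations of the game of Theorem 1 have $|S|=8\ell q^4$ states, where the integer $\ell$ depends only on $\gamma$.

**Theorem 2.** *Let $G$ and $\epsilon_0$ be as in Theorem 1, and let $q\ge q_0$. There is an absolute constant $c_1>0$ such that:*

1. *A learner making at most $c_1q^4$ queries to a random discretization returns a weak $\epsilon_0$-Nash equilibrium with probability at most $e^{-c_0q^4/2}$.*
2. *If a finite class $\Pi$ of strategies contains a weak $\epsilon_0$-Nash equilibrium of a random discretization with probability at least $1/2$, then $\ln|\Pi|\ge c_0q^4-\ln2$.*
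3. *Conversely, from a batch of $n$ uniformly drawn state-action pairs, some learner achieves in every discretization*
$$\mathbb E\,\mathrm{Gap}\le\frac{152\,C}{1-\gamma}\,e^{-n/(19|S|)}.$$

*Proof.* See Appendix C. ∎

For fixed $\gamma$ and fixed $\epsilon\le\epsilon_0$, the sample complexity is thus $\Theta(|S|)$. In this family, no method improves on a lookup table by more than a constant factor. There is no conflict with guarantees that scale with the logarithm of the size of a realizable class. By the second statement, that logarithm must itself be of order $|S|$.

**Zero-Sum and Common Rewards:** The dynamics alone is harmless, as the usual discretization argument shows. The case $r^2=r^1$ below covers MDPs.

**Proposition 1.** *Keep the dynamics of the game of Theorem 1, and take any $L$-Lipschitz rewards with $r^2=-r^1$ or with $r^2=r^1$. For each $q$, there is one pure strategy, chosen without data, whose gain from deviating is $O\big(L/((1-\gamma)^2q)\big)$ at every state of every discretization.*

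*Proof.* See Appendix C. ∎

**Dynamics Given by a Single Map:** Call a smooth game of dimension $1$ a *tripling game* if every action multiplies $x$ by $3$. The players control the node but not the position. Here the error can be made to vanish without data, but only logarithmically.

**Theorem 3.** *Let $q=3^m$ with $m\ge4$.*

1. *For every tripling game there is a constant $C'$ such that, for each $m$, one pure strategy has $\mathrm{Gap}\le C'/m$ in every discretization.*
2. *For every $\gamma\le1/80$ there is a tripling game with the following property for all $m$. A learner making at most $q/(500m)$ queries to a random discretization has $\mathrm{Gap}\ge10^{-5}\gamma/m$ with probability at least $1-e^{-q/(500m)}$.*

*Proof.* See Appendix D. ∎

Already in dimension one, a learner who must reach accuracy $\epsilon$ on all these grids therefore needs $e^{\Omega(1/\epsilon)}$ samples in the worst case.

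## 6 Game Architecture

We first build a base game $H$ with a small discount factor $\beta$, and then slow it down. Its nodes act as logical gates, in the spirit of the reductions of Daskalakis et al. (2023) and Jin et al. (2023).

**Signal games:** In a *signal game*, each action has a bias $\theta(s,a)\in[-2,1]$ and a signal $w(s,a)\in[0,1]$. The owner receives $\beta\theta(s,a)$ and the other player receives $w(s,a)$. The discount factor is $\beta\le1/80$. There is an absorbing sink node, at which $\theta=w=0$. Every action leads either to the sink or to a node of the other player. The owner thus chooses mainly according to the bias and to the signal that the other player will send next.

**Dynamics:** Identify $\mathbb Z^4$ with the quaternions having integer coordinates. Let $\alpha_1,\dots,\alpha_{18}$ be the following quaternions of norm $17$:
$$1\pm4\mathbf i,\quad1\pm4\mathbf j,\quad1\pm4\mathbf k,\quad3\pm2\mathbf i\pm2\mathbf j,\quad3\pm2\mathbf i\pm2\mathbf k,\quad3\pm2\mathbf j\pm2\mathbf k .$$
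They are the generators of Lubotzky et al. (1986) for the prime $17$. Let $B_j$ be the matrix of left multiplication by $\alpha_j$. Its transpose is left multiplication by $\bar\alpha_j$, and $O_j=B_j/\sqrt{17}$ is orthogonal. Put
$$K=2\cdot18^2\cdot4^2,\qquad\Lambda=200K\sqrt{17},\qquad M_j=200K\,B_j=\Lambda O_j .$$

**Labels:** Cut $\mathbb T^4$ into $K$ slabs according to $\lfloor Kx_1\rfloor$. Assign to the slabs, bijectively, the labels
$$(\xi,j_1,j_2,t_1,t_2)\in\{0,1\}\times\{1,\dots,18\}^2\times\{\tfrac15,\tfrac25,\tfrac35,\tfrac45\}^2 .$$
If $x$ is uniform, then $z=200Kx$ is uniform on $\mathbb T^4$ and independent of the label of $x$. Moreover, $M_jx=B_jz$.

**Nodes:** The base game has eight nodes. In the table, $k\in\{1,2\}$.

| Node | Owner | Next state | Bias $\theta$ | Signal $w$ |
|---|---|---|---|---|
| $\mathrm{root}$ | 1 | $(x,\mathrm{gate}_2)$ | $0$ | $\xi(x)$ |
| | | $(x,\mathrm{gate}_1)$ | $1/2$ | $1-\xi(x)$ |
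| $\mathrm{gate}_1$ | 2 | $(x,\mathrm{copy}_1)$ | $0$ | $1$ |
| | | $(x,\mathrm{copy}_2)$ | $1/2$ | $0$ |
| $\mathrm{gate}_2$ | 2 | $(x,\mathrm{copy}_2)$ | $0$ | $0$ |
| | | $(x,\mathrm{copy}_1)$ | $1/2$ | $1$ |
| $\mathrm{copy}_k$ | 1 | $(x,\mathrm{read}_k)$ | $0$ | $1$ |
| | | $(x,\mathrm{sink})$ | $1/2$ | $0$ |
| $\mathrm{read}_k$ | 2 | $(M_jx,\mathrm{root})$, for each $j$ | $0$ if $j=j_k(x)$, else $-2$ | $1$ |
| | | $(x,\mathrm{sink})$ | $t_k(x)$ | $0$ |
| $\mathrm{sink}$ | 1 | $(x,\mathrm{sink})$ | $0$ | $0$ |

To make the rewards smooth, convolve $\theta$ and $w$ in $x_1$ with a $C^\infty$ probability density supported in $[-1/q_0,1/q_0]$, where $q_0=16000K$. This defines $H$.

The smoothed functions agree with the table when $x_1$ is farther than $1/q_0$ from every slab boundary. For $q\ge q_0$, their values at the corner of the cell of $x$ agree with the table when that distance exceeds $2/q_0$. In both cases the exceptional set has measure at most $4K/q_0=1/4000$.

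**Discount factor:** Let $D=800\Lambda^4$. Given $\gamma$, let $\ell\ge1$ be the least integer with $\gamma^\ell\le D^{-2}$, and set $\beta=\gamma^\ell$. Then $\gamma D^{-2}<\beta\le D^{-2}$.

The game $G$ has nodes $(u,t)$, for $0\le t<\ell$. For $t\ge1$, the only action has zero rewards, keeps $x$ fixed and leads to $(u,t-1)$. The node $(u,0)$ has the owner, actions, rewards and matrices of $u$, and an action that led to $u'$ now leads to $(u',\ell-1)$.

The strategies of $G$ and $H$ correspond one to one. Values and best response values at level $t$ equal $\gamma^t$ times those of $H$. Hence
$$\mathrm{Gap}_G(\pi)\ge\beta\,\mathrm{Gap}_H(\pi),\tag{3}$$
and the same holds for $G_{q,\omega}$ and $H_{q,\omega}$.

## 7 Conclusion

Small Bellman residuals certify a weak equilibrium. We have shown that deterministic linear dynamics, smooth rewards and bounded concentrability do not guarantee that small residuals can be attained. On finite grids, these assumptions do not even guarantee a sample complexity sublinear in the number of states. A dimension-dependent rate of the kind available for MDPs therefore needs further assumptions in general-sum games.

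Our lower bounds concern stationary strategies and say nothing about strategies that depend on time or history. We also leave open whether a constant gap occurs in dimensions below four, and how large that gap can be.

## Appendix A: Two Lemmas on Signal Games

Fix a strategy $\pi$ in a signal game. The *mean signal* at $s$ is
$$y(s)=\sum_a\pi(a|s)w(s,a)\in[0,1].$$
The *score* of action $a$ at $s$ is $\theta(s,a)+y(\tau(s,a))$. An action *leads* if its score exceeds every other score by at least $1/10$. A state is *faulty* if it has a leading action that is played with probability less than $9/10$. A point or a cell is faulty if one of the states above it is faulty.

A number *codes* the bit $b$ if it is within $1/10$ of $b$. At a state that is not faulty, if the leading action has signal $b\in\{0,1\}$, then $y(s)$ codes $b$.

**Lemma 1.** *If $s$ is faulty and owned by $i$, then $v^{*i}_\pi(s)-v^i_\pi(s)\ge\beta/200$.*

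*Proof.* All values are bounded in absolute value by $1/(1-\beta)\le2$. A successor $s'$ of $s$ is a sink state or belongs to the other player, so $|v^i_\pi(s')-y(s')|\le2\beta$. Thus
$$Q(a):=r^i(s,a)+\beta v^i_\pi(\tau(s,a))$$
is within $2\beta^2$ of $\beta$ times the score of $a$. If $a$ leads, then $Q(a)-Q(a')\ge\beta/10-4\beta^2\ge\beta/20$ for all $a'\ne a$. Therefore
$$v^{*i}_\pi(s)-v^i_\pi(s)\ge Q(a)-\sum_{a'}\pi(a'|s)Q(a')\ge\frac1{10}\cdot\frac\beta{20}.\qquad∎$$

For a smooth signal game $H$, let $\bar H$ be the game with the exact dynamics of $H$ and with rewards evaluated at cell corners. A strategy on the grid defines a strategy of $\bar H$ that is constant on cells.

**Lemma 2.** *Let $\pi$ be a strategy on the grid whose faulty points in $\bar H$ have measure at least $\delta$. With probability at least $1-e^{-\delta q^d/8}$, its gap in a random discretization of $H$ is at least $\beta\delta/(800|U|)$.*

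*Proof.* The mean signals are constant on cells and do not depend on $\omega$. So the scores at $(I,u)$ in $H_{q,\omega}$ equal the scores at $(\omega_I,u)$ in $\bar H$. The cell $I$ is therefore faulty exactly when the point $\omega_I$ is faulty.

The number $X$ of faulty cells is thus a sum of independent Bernoulli variables, with $\mathbb EX\ge\delta q^d$. The Chernoff bound gives $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$. Outside this event, Lemma 1 gives a gap of at least $\frac12\cdot\frac{\delta}{2|U|}\cdot\frac\beta{200}$. ∎

## Appendix B: Proof of Theorem 1

We begin with three lemmas. The first gives a spectral gap. The second uses it to show that a parity rule has no approximate measurable solution. The third shows that a strategy with few faults would provide such a solution.

Equip $\mathbb T^4\times\mathbb R^4$ with the product of Lebesgue measure and the standard Gaussian measure. The operators $R_j\phi(z,g)=\phi(B_jz,O_jg)$ are isometries of the corresponding $\mathcal L_2$ space.

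**Lemma 3.** *If $\int\phi(z,g)\,dz=0$ for almost every $g$, then $\big\|\frac1{18}\sum_jR_j\phi\big\|^2\le\frac29\|\phi\|^2$.*

*Proof.* We first show that if $k\in\mathbb Z^4$ is nonzero modulo $17$, then $\alpha_jk\equiv0\pmod{17}$ for at most one $j$.

The matrix $17B_j^{-1}=B_j^T$ is integral and $|\det B_j|=17^2$. So the invariant factors of $B_j$ are $1,1,17,17$, and its kernel $N_j$ modulo $17$ has dimension two. The space $N_j\cap N_l$ is stable under right multiplication by $\mathbf i$ and by $\mathbf j$. These two maps are invertible and anticommute, so they cannot preserve a common line.

If $N_j\cap N_l\neq0$, it follows that $N_j=N_l$, which contains $\bar\alpha_l$. Then $\alpha_j\bar\alpha_l=17e$ for an integer quaternion $e$ of norm one, and $\alpha_j=e\alpha_l$. Both $\alpha_j$ and $\alpha_l$ have an odd positive real part and even other coordinates. This forces $e=1$ and $j=l$.

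The rest is the averaging argument of Powers (1975). For $k\ne0$, let $k^\circ$ be $k$ divided by the largest power of $17$ that divides all its coordinates. With congruences taken modulo $17$, define
$$P_j=\{k\ne0:\bar\alpha_jk^\circ\equiv0\},\qquad P'_j=\{k\ne0:\alpha_jk^\circ\equiv0\}.$$
Our list of quaternions is closed under conjugation. Hence the sets $P_j$ are pairwise disjoint, and so are the sets $P'_j$. If $k\neq0$ and $k\notin P_j$, then $(\bar\alpha_jk)^\circ=\bar\alpha_jk^\circ$. Since $\alpha_j\bar\alpha_j=17$, this gives $\bar\alpha_jk\in P'_j$.

Expand $\phi$ in a Fourier series in $z$. The zero frequency is absent, and $R_j$ moves frequency $k$ to $B_j^Tk=\bar\alpha_jk$. Let $\phi_j$ be the part of $\phi$ with frequencies in $P_j$. The $\phi_j$ are orthogonal, so
$$\Big\|\sum_jR_j\phi_j\Big\|\le\sum_j\|\phi_j\|\le\sqrt{18}\,\|\phi\|.$$
The functions $R_j(\phi-\phi_j)$ have their frequencies in the disjoint sets $P'_j$. They are orthogonal, so their sum also has norm at most $\sqrt{18}\,\|\phi\|$. Thus $\|\sum_jR_j\phi\|\le2\sqrt{18}\,\|\phi\|$, which is the claim. ∎

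**Lemma 4.** *For a Borel function $\chi:\mathbb T^4\to\{0,1\}$, let*
$$\tilde\chi(x)=\xi(x)\oplus\chi(M_{j_1(x)}x)\oplus\chi(M_{j_2(x)}x).$$
*Then $\chi\ne\tilde\chi$ on a set of measure at least $1/400$.*

*Proof.* Let $\eta$ be this measure, and suppose that $\eta<1/400$. Throughout, $x$ is uniform, $z=200Kx$, and $g$ is an independent standard Gaussian vector. The bit $\xi$ is uniform and independent of $(j_1,j_2,z)$, so $\tilde\chi$ has mean $1/2$. Hence $\mathrm{Var}(\chi)\ge0.24$.

*Step 1: choice of a scale.* For $h\in\mathbb R^4$ and $\sigma\ge0$, put
$$\psi(h)=\Pr[\chi(x+h)\ne\chi(x)]=4\sum_k|\hat\chi(k)|^2\sin^2(\pi k\cdot h),$$
$$\Psi(\sigma)=\mathbb E\,\psi(\sigma g)=2\sum_k|\hat\chi(k)|^2\big(1-e^{-2\pi^2\sigma^2|k|^2}\big).$$
The function $\Psi$ is continuous and nondecreasing. It satisfies $\Psi(0)=0$ and $\Psi(1)\ge0.48(1-e^{-2\pi^2})>1/24$. Fix $\sigma\in(0,1)$ with $\Psi(\sigma)=\psi_*:=1/24$.

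For a centered Gaussian variable $Y$ with $\rho=\mathbb E\cos2Y$, we have $\mathbb E\cos4Y=\rho^4$. Therefore $\mathbb E\sin^2Y=(1-\rho)/2$ and
$$\mathbb E\sin^4Y=\frac{3-4\rho+\rho^4}8=\frac{(1-\rho)^2(\rho^2+2\rho+3)}8\le3\,(\mathbb E\sin^2Y)^2 .$$
Minkowski's inequality, applied to the series defining $\psi$, gives
$$\mathbb E\,\psi(\sigma g)^2\le3\psi_*^2.\tag{4}$$

*Step 2: the two inputs rarely change together.* Let $h=\sigma g/\Lambda$. Then $M_j(x+h)=B_jz+\sigma O_jg$. Define
$$\phi(z,g)=\mathbf 1[\chi(z+\sigma g)\ne\chi(z)],\qquad\Delta_j=\mathbf 1[\chi(M_j(x+h))\ne\chi(M_jx)].$$
Then $\Delta_j=R_j\phi(z,g)$, and $\mathbb E\Delta_j=\psi_*$.

Write $\phi=\psi(\sigma g)+\phi_0$. The function $\phi_0$ has zero mean in $z$, and $\|\phi_0\|^2\le\|\phi\|^2=\psi_*$. Each $R_j$ preserves the functions of $g$ alone, and also the functions with zero mean in $z$. These two subspaces are orthogonal. The indices $j_1,j_2$ are independent, uniform, and independent of $(z,g)$. By (4) and Lemma 3,
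$$\mathbb E[\Delta_{j_1}\Delta_{j_2}]=\Big\|\frac1{18}\sum_jR_j\phi\Big\|^2\le3\psi_*^2+\frac29\psi_* .$$
It follows that
$$\Pr[\Delta_{j_1}\ne\Delta_{j_2}]\ge2\psi_*-6\psi_*^2-\frac49\psi_*=\frac{47}{36}\psi_*\ge\frac54\psi_* .$$

*Step 3: contradiction.* The points $x$ and $x+h$ lie in different slabs with probability at most $K\,\mathbb E|h_1|\le K/\Lambda\le1/200$. If they lie in the same slab and $\Delta_{j_1}\ne\Delta_{j_2}$, then $\tilde\chi(x+h)\ne\tilde\chi(x)$. Both points are uniformly distributed, so
$$\frac54\psi_*-\frac1{200}\le\Pr[\tilde\chi(x+h)\ne\tilde\chi(x)]\le\Psi(\sigma/\Lambda)+2\eta\le\psi_*+2\eta .$$
This gives $\eta\ge\frac12\big(\frac1{96}-\frac1{200}\big)>\frac1{400}$, a contradiction. ∎

**Lemma 5.** *Consider a signal game with the dynamics of $H$, whose biases and signals are Borel and agree with the table outside a set of measure at most $1/4000$. For every strategy, the faulty points have measure at least $1/4000$.*

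*Proof.* Let $V$ be the union of the exceptional set and the faulty points, and let $\delta$ be its measure. Write $y_0(x)=y(x,\mathrm{root})$. Let $Z$ be the set on which $y_0$ codes no bit, and let $\zeta$ be its measure. Put $x^{(k)}=M_{j_k(x)}x$.

Suppose that $x\notin V$ and that
$$|y_0(x^{(k)})-t_k(x)|\ge1/10\qquad\text{for }k=1,2.\tag{5}$$
Let $b_k=\mathbf 1[y_0(x^{(k)})>t_k(x)]$. At $\mathrm{read}_k$, action $j_k(x)$ has score $y_0(x^{(k)})$, the move to the sink has score $t_k(x)$, and all other scores are at most $-1$. So some action leads, and the mean signal codes $b_k$. At each of the following nodes, in turn, the two scores differ by at least $3/10$:

- the mean signal at $\mathrm{copy}_k$ codes $b_k$;
- the mean signal at $\mathrm{gate}_1$ codes $\mathbf 1[b_1>b_2]$;
- the mean signal at $\mathrm{gate}_2$ codes $\mathbf 1[b_1\ge b_2]$;
- at the root, the first action leads if $b_1=b_2$, and the second leads otherwise.

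Thus $y_0(x)$ codes $\xi(x)\oplus b_1\oplus b_2$.

Next we bound $\zeta$. A number is at distance less than $1/10$ from at most one of the four thresholds, and from none if it codes a bit. The point $x^{(k)}$ is uniform and independent of the label of $x$. So each inequality in (5) fails with probability at most $\zeta/4$. This gives $\zeta\le\delta+\zeta/2$, that is, $\zeta\le2\delta$.

Let $\chi=\mathbf 1[y_0>1/2]$. If $x\notin V$ and $x^{(1)},x^{(2)}\notin Z$, then (5) holds and $b_k=\chi(x^{(k)})$. In that case $\chi(x)=\tilde\chi(x)$. By Lemma 4,
$$1/400\le\delta+2\zeta\le5\delta .$$
Hence $\delta\ge1/2000$, and removing the exceptional set leaves measure at least $1/4000$. ∎

We can now prove the theorem, with
$$C=2D,\qquad c_0=1/32000,\qquad\kappa=10^{-8}D^{-4}.$$

*Statement 1.* The values of $H$ and of its discretizations lie in $[-2,2]$, so the same holds for $G$ and its discretizations.

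The game $H$ has $49$ node-action pairs, and each of its maps preserves Lebesgue measure. Hence $\mu\mathcal P_\pi\le49\mu$ in $H$. The preimage of a cell under $M_j$ consists of $\Lambda^4$ sets of diameter less than $1/q$, and each of them meets at most $16$ cells. In any discretization, at most $49\cdot16\Lambda^4\le D$ state-action pairs therefore lead to a given state. In all cases, $\mu\mathcal P_\pi\le D\mu$.

In $G$ and its discretizations, the $\ell$ levels are permuted cyclically, and $t$ consecutive steps contain at most $\lceil t/\ell\rceil$ moves of the base game. So $\mu\mathcal P_\pi^t\le D^{\lceil t/\ell\rceil}\mu$. Since $D^{1/\ell}\le\gamma^{-1/2}$,
$$C_\infty\le(1-\gamma)\sum_{t\ge0}\gamma^tD^{\lceil t/\ell\rceil}\le\frac{D(1-\gamma)}{1-\sqrt\gamma}\le2D.\tag{6}$$

*Statement 2.* Lemmas 5 and 1 give $\mathrm{Gap}_H(\pi)\ge\frac12\cdot\frac18\cdot\frac1{4000}\cdot\frac\beta{200}$. By (3), $\mathrm{Gap}_G(\pi)>10^{-8}\beta^2>\epsilon_0$. The bound on $f$ follows from (2).

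*Statement 3.* For $q\ge q_0$, Lemma 5 applies to $\bar H$. Use Lemma 2 with $\delta=1/4000$ and $|U|=8$. With probability at least $1-e^{-c_0q^4}$, the gap in $H_{q,\omega}$ is at least $\beta/(2.56\cdot10^7)$. By (3), the gap in $G_{q,\omega}$ then exceeds $\epsilon_0$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

**Theorem 2.** The image of a cell under $M_j$ has diameter at most $2\Lambda/q$. It meets at most $(2\Lambda+2)^4\le D$ cells, so each query has at most $D$ possible answers.

Condition on the internal randomness of the learner. As $\omega$ varies, the learner can then return at most $D^n$ different strategies. By Theorem 1 and a union bound, it succeeds with probability at most $D^ne^{-c_0q^4}$. This proves the first statement with $c_1=c_0/(2\ln D)$. The same union bound gives $|\Pi|e^{-c_0q^4}\ge1/2$, which is the second statement.

For the third statement, choose any discretization consistent with the batch. Return an exact stationary equilibrium $\pi$ of it, and let $\mathbf v$ be its values. In the true game, both residuals vanish at every state whose actions have all been observed. At the other states they are at most $4$, because $|v^i|\le2$ and only the successors may differ.

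A state has at most $19$ actions, so it has an unobserved action with probability at most $19e^{-n/(19|S|)}$. Hence $\mathbb Ef(\pi,\mathbf v)\le152\,e^{-n/(19|S|)}$, and (2) completes the proof. ∎

**Proposition 1.** If $r^2=-r^1$, let $v^1=-v^2$ be the minimax value on the continuous state space. If $r^2=r^1$, let $v^1=v^2$ be the optimal value when both players maximize.

Two plays with the same actions, started at the same node above $x$ and $x'$, visit the same nodes. At time $t$ their distance is at most $\Lambda^{\lceil t/\ell\rceil}\,\mathrm{dist}(x,x')$. Since $\Lambda\le D$, the sum in (6) shows that their returns differ by at most $L'\,\mathrm{dist}(x,x')$, where $L'=2DL/(1-\gamma)$. The two game trees are identical, so $v^1$ and $v^2$ are $L'$-Lipschitz.

On each cell, use the values at its corner, and let the owner play an action that is greedy at that corner. With the exact dynamics, both residuals are zero at the corner. In any discretization, the corner of the successor cell is within $2(\Lambda+1)/q$ of the exact successor of the corner. So both residuals are at most $2L'(\Lambda+1)/q$ everywhere. By (1), the gain from deviating is at most $4L'(\Lambda+1)/((1-\gamma)q)$. ∎

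## Appendix D: Proof of Theorem 3

**Upper bound.** We sacrifice a small set of cells that every play visits soon, and use backward induction elsewhere. This is a quantitative form of the "firewall" idea discussed by Simon and Tomkowicz (2018). The set comes from the winnowing rule of Schleimer et al. (2003).

A cell is a ternary word $x$ of length $m$. In every discretization, a move deletes the first digit and appends a digit that does not depend on the action. Let $k=\lfloor m/4\rfloor$, and let $x[j]$ be the block of $k$ digits starting at offset $j$. Fix a total order on blocks. For $0\le j\le k$, call offset $j$ *marked* if the minimum of $x[j],\dots,x[j+k]$ is attained by the first or the last of these blocks.

Some offset is always marked. Indeed, let the minimum of $x[0],\dots,x[2k]$ be attained at $j$. Offset $j$ is marked if $j\le k$, and offset $j-k$ is marked otherwise. Let $T(x)\le k$ be the first marked offset. It is determined by the first $T(x)+2k$ digits. If $T(x)\ge1$, every possible successor $x'$ has $T(x')=T(x)-1$.

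In a uniform word, two blocks at different offsets are equal with probability $3^{-k}$. Averaging over a uniformly random order shows that the order can be chosen so that
$$p_k:=\Pr[T(x)=0]\le\frac2{k+1}+(k+1)^23^{-k}.$$

Let $L$ be a Lipschitz constant of the rewards. Let $\tilde r^i$ be the reward evaluated after truncating $x$ to $k$ digits, so that $|\tilde r^i-r^i|\le L3^{-k}$. Define $\pi$ and $\mathbf v$ by induction on $T$:

- If $T(x)=0$, set $v^1=v^2=0$ and play a fixed action at each node.
- If $T(x)\ge1$, the owner $i$ plays the first action $a$ maximizing $\tilde r^i(s,a)+\gamma v^i(\tau(s,a))$. For both players $j$, set $v^j(s)=\tilde r^j(s,a)+\gamma v^j(\tau(s,a))$.

By induction, these choices depend only on the node and on the first $T(x)+2k$ digits of $x$. They are therefore the same in every discretization. Also $|v^j|\le1/(1-\gamma)$.

Both residuals are at most $L3^{-k}$ where $T\ge1$, and at most $1/(1-\gamma)$ where $T=0$. Start from a uniform state. At each time $t\le k$, the first $2k$ digits are uniform whatever the actions, so $T=0$ with probability $p_k$. Integrating (1) gives
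$$\mathrm{Gap}(\pi)\le\frac2{1-\gamma}\Big(L3^{-k}+\frac{p_k+\gamma^k}{1-\gamma}\Big)=O(1/m).$$

**Lower bound.** Take the signal game with $\beta=\gamma$ and nodes $u_1$, $u_2$ and a sink, in which every action triples $x$. Let $t(x)=\frac12+\frac3{10}\cos2\pi x$.

| Node | Owner | Next node | Bias $\theta$ | Signal $w$ |
|---|---|---|---|---|
| $u_1$ | 1 | $u_2$ | $0$ | $1$ |
| | | $\mathrm{sink}$ | $t(x)$ | $0$ |
| $u_2$ | 2 | $u_1$ | $0$ | $0$ |
| | | $\mathrm{sink}$ | $1/2$ | $1$ |

Fix a strategy on the grid, and view it in the game with exact dynamics and corner rewards. Let $V$ be the set of faulty points and $\delta$ its measure. Write $y_i(x)=y(x,u_i)$. Let $Z_i$ be the set where $y_i$ codes no bit, and $\zeta_i$ its measure.

If $x\notin V$ and $y_1(3x)$ codes $b$, then $y_2(x)$ codes $1-b$. Hence $\zeta_2\le\delta+\zeta_1$. If $x\notin V$ and $y_2(3x)$ codes $b$, then $y_1(x)$ codes $b$, because the threshold lies in $[\frac15,\frac45]$.

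For $x\notin V$, the number $y_1(x)$ can fail to code a bit only if $y_2(3x)$ is at distance less than $1/10$ from the threshold at $x$. This requires $3x\in Z_2$. The three preimages of a point have corners spaced by $1/3$. The corresponding cosines sum to zero and have mean square $1/2$. So the three thresholds span an interval of length at least $0.3/\sqrt2>1/5$, and at most two of them are that close to any given number. Therefore $\zeta_1\le\delta+\frac23\zeta_2$. Together with the bound on $\zeta_2$, this gives $\zeta_1\le5\delta$.

Let $\chi=\mathbf 1[y_1>1/2]$. We have $\chi(x)=1-\chi(9x)$ unless $x\in V$, $3x\in V$ or $9x\in Z_1$. These exceptions have measure at most $7\delta$. Let $m'\in\{m,m+1\}$ be odd. Iterating the relation gives
$$\Pr[\chi(x)=\chi(9^{m'}x)]\le7\delta m'.$$
On the other hand, $\chi$ depends only on the first $m$ ternary digits. So $\chi(x)$ and $\chi(9^{m'}x)$ are independent bits with the same law, and they agree with probability at least $1/2$. It follows that $\delta\ge1/(28m)$.

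By Lemma 2, the fixed strategy has gap at least $\gamma/(67200m)\ge10^{-5}\gamma/m$, except with probability $e^{-q/(224m)}$. Each query has at most three possible answers. As in Appendix C, a learner making $n\le q/(500m)$ queries achieves a smaller gap with probability at most
$$3^ne^{-q/(224m)}\le e^{-q/(500m)}.\qquad∎$$
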